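# Approximating the Sparse Hard-Margin SVM: an Exact Threshold for Large Feature Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse support vector machine with hard-margin loss (SSVM-HM) minimizes $\frac12\|w\|^2$ plus $\lambda$ times the number of margin violations among $m$ samples, over vectors with at most $s$ nonzero entries. Zhang, Xiu and Qi proved that an augmented Lagrangian method converges to a local minimizer, under a rank assumption that forces $s\ge 2m$. We study how far this can be improved towards global optimality in polynomial time. Let $\ell>1$ be a fixed bound on $\sqrt{2\lambda}$ times the largest spectral norm of $s$ columns of the data matrix. We give an explicit function $R(\ell)=\ell/2+O(\sqrt\ell)$ such that approximation within any constant below $R(\ell)$ is NP-hard, even under the rank assumption. Conversely, for $s\ge m$, rounding one convex hinge-loss problem achieves the ratio $(1+\varepsilon)R(\ell)\,s/(s-m+1)$, and for $s\ge2m$ it achieves $\ell/2+O(\sqrt\ell)$. Unless $\mathrm P=\mathrm{NP}$, the approximation threshold is therefore asymptotic to $\ell/2$ under the rank assumption, and it is exactly $R(\ell)$ for $s\ge m^2$. We also show that it is asymptotic to $\ell/4$ without the cardinality constraint, and of order $\ell^2$ when $s$ is arbitrary.

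**Keywords:** support vector machine, hard-margin loss, cardinality constraint, hinge loss, hardness of approximation.

## 1 Introduction

We study the sparse SVM with hard-margin loss in the form analyzed by Zhang, Xiu and Qi [24]:

$$
f^*:=\min_{w\in\mathbb S}\ f(w):=\tfrac12\|w\|^2+\lambda J(Aw+\mathbf 1),\qquad \mathbb S:=\{w\in\mathbb R^n:\|w\|_0\le s\}. \tag{1}
$$

A sample $x_i$ with label $y_i\in\{\pm1\}$ gives the row $-y_i[x_i^\top,1]$ of $A\in\mathbb R^{m\times n}$. The intercept is the last entry of $w$, and $J$ counts positive entries. The inexact proximal augmented Lagrangian method (iPAL) of [24], with a suitable penalty, converges linearly to a strict local minimizer under the following condition.

**Assumption 1.** There is $\gamma>0$ such that $A_{:T}A_{:T}^\top\succeq\gamma^2I$ for every set $T$ of $\lfloor s/2\rfloor$ columns. In particular, $s\ge2m$.

Local minimality says little about the objective value. For instance, $w=0$ is a strict local minimizer of every instance, and it violates every margin. We ask which guarantee of the form $f(w)\le\varrho f^*$ can be added to the conclusion of [24] by any polynomial-time method. The answer is expressed through

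$$
L_s(A):=\max_{|T|=s}\|A_{:T}\|\le\|A\|.
$$

We call an instance **$\ell$-bounded** if $\sqrt{2\lambda}\,L_s(A)\le\ell$. This condition is invariant under $(A,\lambda)\mapsto(tA,\lambda/t^2)$, which only rescales (1).

### 1.1 Related work

We group the literature by the kind of guarantee it provides.

**(A) Local and exact methods.** Algorithms for the hard-margin loss are usually analyzed through stationarity [22, 24]. The recent paper [25] relates local solutions of the $0/1$-loss SVM to solutions of convex SVMs. Mixed-integer programming treats the loss and the sparsity exactly [20], but has no polynomial time bound. We know of no earlier approximation threshold for (1).

**(B) Convex relaxations.** The Boolean relaxation of a cardinality constraint [18] leads to the $k$-support norm [2, 16]. Askari, d'Aspremont and El Ghaoui [4] round it by linear programming. Yi and Li [23] obtain the ratio $k/(k-r+1)$ for $k$-sparse ridge regression with data of rank $r$. Our Lemma 2 is this sparsification idea, and we claim no novelty for it. For nonconvex losses, the bound of [4] loses the distance from the loss to its convex envelope. Under Assumption 1 that distance is $\lambda m=f(0)$, so the bound says nothing about (1).

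Ben-David et al. [5] show that the hinge loss is essentially optimal among convex losses when the guarantee is expressed through the geometric margin. In that setting other efficient learners do better [7]. Cepeda, Gómez and Han [9] derive a semidefinite relaxation of (1) for $s=n$; see also [10]. We prove that its approximation ratio is asymptotically optimal.

**(C) Hardness of approximation.** Strong lower bounds are known for learning halfspaces [11, 12] and for variable selection [13]. Lin, Mirrokni and Woodruff [15] prove a condition-number barrier for sparse least squares under a Small-Set Expansion hypothesis. These results concern other objectives and do not give the threshold for (1).

We borrow three ideas from this area. Amplification of a matrix $p$-norm gap by tensor powers comes from Bhaskara and Vijayaraghavan [6]. Composing a Euclidean contraction with a test analyzed by the central limit theorem follows [8, 14]. Turning a gap example for a relaxation into a reduction is the theme of [19]. Our reductions assume no conjecture.

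### 1.2 Main contributions

For $\ell>1$, define

$$
\frac1{R(\ell)}:=\max_{0<b<1/\ell}\left\{b^2+\Big(\frac1{1-b^2\ell^2}+\frac1{2b(1-b)}\Big)^{-1}\right\}. \tag{2}
$$

For example, $R(2)\approx2.72$ and $R(10)\approx8.99$.

**(i) A lower bound for every $\ell$.** Approximating $\ell$-bounded instances within any constant below $R(\ell)$ is NP-hard under Assumption 1 (Theorem 7). This remains true when $\|A\|/\gamma$ is bounded by a constant depending on $\ell$ and the ratio.

**(ii) A matching algorithm.** A hinge-loss SVM with the $s$-support norm, followed by sparsification and rescaling, attains $R(\ell)$ in the limit $s/m\to\infty$. It attains $\ell/2+O(\sqrt\ell)$ whenever $s\ge2m$ (Theorem 5). Under Assumption 1, iPAL started from its output keeps the guarantee up to a factor that tends to one as the penalty grows (Corollary 6).

**(iii) The cost of combining the loss with sparsity.** Without the cardinality constraint, the threshold is asymptotic to $\ell/4$ (Theorem 12). The constraint therefore doubles the threshold asymptotically, even when the feature budget is far larger than the sample size. If $s$ may be smaller than $m$, the threshold has order $\ell^2$ (Proposition 13).

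| $\ell$-bounded instances with | Polynomial-time ratio | NP-hard ratio |
|---|---|---|
| $s=n$ (large $\ell$) | $\ell/4+O(\ell^{2/3})$, by randomized rounding | $\ell/4$ |
| $s\ge m^2$ | $R(\ell)+\varepsilon$ | $R(\ell)-\varepsilon$ |
| $s\ge 2m$ | $\ell/2+O(\sqrt\ell)$ | $R(\ell)-\varepsilon$, where $R(\ell)\ge\ell/2$ |
| arbitrary $s$ (large $\ell$) | $\ell^2$ | $c\,\ell^2$ |

### 1.3 Organization

Section 2 collects the tools. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 treats the other sparsity levels. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and definitions

An *instance* is a triple $(A,\lambda,s)$ with $A$ rational, $\lambda>0$ rational and $1\le s\le n$. It is in *SVM form* if the last column of $A$ has entries $\pm1$. Our algorithms accept any $A$, and our lower bounds hold for instances in SVM form. We write $t_+=\max\{t,0\}$ and $[d]=\{1,\dots,d\}$. The standard normal distribution function is $\Phi$.

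Approximation within $\varrho$ is *NP-hard* on a class if it is NP-hard to distinguish $f^*\le a$ from $f^*>\varrho a$, given an instance in the class and a number $a$. The *threshold* of the class is the infimum of the ratios within which $f^*$ can be estimated in polynomial time.

For an $\ell$-bounded instance and $w\in\mathbb S$,

$$
\tfrac12\|w\|^2\ge\lambda\|Aw\|^2/\ell^2. \tag{3}
$$

Each sample that meets its margin contributes at least $1$ to $\|Aw\|^2$. Hence $w=0$ is optimal if $\ell\le1$, and $f(0)\le\ell^2f^*$ if $\ell>1$. From now on $\ell>1$ is a fixed constant.

We use two classical results.

* **PCP theorem** [3]. There is $\varepsilon_0\in(0,1)$ for which the following is NP-hard. Given a CNF formula with three distinct variables in each clause, distinguish the case that it is satisfiable (YES) from the case that every assignment violates at least an $\varepsilon_0$ fraction of the clauses (NO).
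* **Berry–Esseen theorem** [21]. If $Z_i$ are independent and centered, with total variance $\sigma^2>0$, then $|\Pr(\sum_i Z_i\le\sigma x)-\Phi(x)|\le\sigma^{-3}\sum_i\mathbb E|Z_i|^3$ for all $x$.

### 2.2 The $s$-support norm

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, this norm is given by [2, 16]

$$
\|w\|_{(s)}^2:=\min\Big\{\sum_j w_j^2/t_j:\ t\in[0,1]^n,\ \sum_jt_j\le s\Big\}. \tag{4}
$$

**Lemma 1.** For every $w\in\mathbb R^n$:

1. $\|w\|\le\|w\|_{(s)}$, with equality if $w\in\mathbb S$;
2. $\|w\|_p\le s^{1/p-1/2}\|w\|_{(s)}$ for $1\le p\le2$;
3. $\|Aw\|\le L_s(A)\|w\|_{(s)}$.

**Lemma 2 (Sparsification; cf. [4, 23]).** Let $s\ge m$ and $\theta=s/(s-m+1)$. Given a rational $w$, one can compute in polynomial time a vector $\widehat w\in\mathbb S$ with $A\widehat w=Aw$ and $\|\widehat w\|^2\le\theta\|w\|_{(s)}^2$.

### 2.3 The threshold function

For $\theta\ge1$ and $b\in[0,1/\ell]$, put

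$$
P:=\frac{1-b^2\ell^2}{\theta},\qquad H:=2b(1-b),\qquad \varphi_\theta(b):=b^2+\frac{PH}{P+H},\qquad R_\theta(\ell):=\frac1{\max_b\varphi_\theta(b)}. \tag{5}
$$

**Lemma 3.** The maximum of $\varphi_1$ is attained in $(0,1/\ell)$, so $R_1=R$. The function $R$ is continuous and exceeds $1$. Moreover,

$$
\ell/2\le R(\ell)\le R_\theta(\ell)\le\theta R(\ell),\qquad\text{and}\qquad R_\theta(\ell)\le\ell/2+O(\sqrt\ell)\ \text{ for }\theta\le2.
$$

## 3 Hinge-Loss Relaxation and Rounding

By (3), part of the regularizer can be moved into the loss. The resulting loss dominates a hinge loss plus a constant.

**Lemma 4.** For an $\ell$-bounded instance, $b\in(0,1/\ell)$ and $w\in\mathbb S$,

$$
f(w)\ \ge\ F_b(w):=\frac{1-b^2\ell^2}{2}\|w\|_{(s)}^2+2\lambda b(1-b)\sum_{i=1}^m(1+A_{i:}w)_++\lambda b^2m .
$$

Minimizing $F_b$ over $\mathbb R^n$ is a second-order cone program.

> **Algorithm 1 (Relax, sparsify, rescale).** The input is an $\ell$-bounded instance with $s\ge m$. Set $\theta=s/(s-m+1)$.
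>
> 1. **Relaxation step.** Choose a rational $b\in(0,1/\ell)$ that maximizes $\varphi_\theta$ within a factor $1+\varepsilon/3$. Compute $\bar w$ that minimizes $F_b$ within a factor $1+\varepsilon/3$.
> 2. **Sparsification step.** Apply Lemma 2 to $\bar w$ to obtain $\widehat w\in\mathbb S$. Put $v=-A\widehat w$.
> 3. **Scaling step.** Return the point with the smallest value of $f$ among $0$ and the vectors $\widehat w/v_i$ with $v_i>0$.

**Theorem 5 (Approximation guarantee).** Fix $\ell>1$ and $\varepsilon\in(0,1]$. On $\ell$-bounded instances with $s\ge m$, Algorithm 1 runs in polynomial time and returns $w\in\mathbb S$ with

$$
f(w)\le(1+\varepsilon)R_\theta(\ell)\,f^*,\qquad\theta=\frac s{s-m+1}.
$$

If $s\ge2m$, the choice $\varepsilon=1/\ell$ gives the ratio $\ell/2+O(\sqrt\ell)$.

This guarantee can be combined with the conclusion of [24].

**Corollary 6 (Warm-started iPAL).** Consider an $\ell$-bounded instance satisfying Assumption 1, and let $w^0$ be the output of Algorithm 1. Start iPAL at $w^0$, with $\xi^0=Aw^0+\mathbf1$, multiplier $z^0=0$, and penalty $\rho$ as in [24, (17)]. The limit $w^\infty$ of any sequence it generates is a strict local minimizer with

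$$
f(w^\infty)\le\Big(1+\frac4{\rho\gamma^2}\Big)(1+\varepsilon)R_\theta(\ell)\,f^*.
$$

## 4 A Matching Lower Bound

### 4.1 The threshold

**Theorem 7 (Hardness of approximation).** Fix $\ell>1$ and $1\le\varrho<R(\ell)$. It is NP-hard to approximate (1) within $\varrho$ on $\ell$-bounded instances in SVM form that satisfy Assumption 1. This remains true under either one of the following restrictions:

* (a) $s=Cm$, for any fixed integer $C\ge2$;
* (b) $s\ge m^2$, and $\|A\|/\gamma$ is at most a constant depending on $\ell$ and $\varrho$.

**Corollary 8 (Exact threshold).** Suppose $\mathrm P\ne\mathrm{NP}$. The threshold for $\ell$-bounded instances with $s\ge m^2$ is exactly $R(\ell)$, with or without Assumption 1. The threshold for all $\ell$-bounded instances satisfying Assumption 1 is $\ell/2+O(\sqrt\ell)$.

### 4.2 Framework of the reduction

The reduction has three parts. The first is a contraction that fixes a sparse vector in the YES case. In the NO case it makes the image of every sparse vector small in most blocks.

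For a finite set $V$ and an array $w=(w_v)_{v\in V}$ of blocks $w_v\in\mathbb R^d$, write

$$
|w|_p:=\big(\mathbb E_v\|w_v\|_p^p\big)^{1/p},\qquad [w]_p:=\big(\mathbb E_v\|w_v\|^p\big)^{1/p},\qquad\langle w,w'\rangle:=\mathbb E_v\,w_v^\top w_v',
$$

where $v$ is uniform in $V$. A *labeling* is an array in which every block is a standard basis vector.

**Proposition 9 (Hidden sparse direction).** For every $\delta>0$ there are an integer $d$ and a polynomial-time map from formulas to rational symmetric matrices $Q$ on $\mathbb R^{V\times[d]}$, with $0\preceq Q\preceq I$, such that:

* in the YES case, $Qw=w$ for some labeling $w$;
* in the NO case, $[Qw]_{3/2}\le\delta|w|_{3/2}$ for all $w$.

The second part turns $Q$ into samples. A *profile* consists of a rational $b\in(0,1)$ and finitely many rational pairs $(\nu_j,u_j)$ with $\nu_j>0$ and $u_j\in[0,1]$. It describes groups of samples of weight $\nu_j$ and mean margin $u_j$. Define

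$$
\begin{gathered}
Y:=1+b\sum_j\nu_j(1-u_j),\qquad K:=\sum_j\nu_j\Big(1+\frac{1-2b}{b}(1-u_j)\Big),\\
N:=\inf_{t\ge0}\Big\{t^2+\sum_{j:\,tu_j<1}\nu_j\Big\}.
\end{gathered} \tag{6}
$$

We also use the relaxed value

$$
f^\flat:=\inf_{w\in\mathbb R^n}\big\{\tfrac12\|w\|_{(s)}^2+\lambda J(Aw+\mathbf1)\big\}\le f^*.
$$

**Proposition 10 (From profiles to instances).** For every profile and every $\eta>0$ there are an integer $d$ and a polynomial-time map from formulas to instances with $n=ds$ and the following properties.

1. Always $2\lambda L_s(A)^2\le K$. In the YES case $f^*\le\frac s2Y$. In the NO case $f^\flat\ge\frac s2(N-\eta)$.
2. If the profile has a single pair $(\nu,0)$, then also $2\lambda\|A\|^2\le K$. In the NO case we then have $f(w)\ge\frac s2(\nu/2-\eta)$ for all $w\in\mathbb R^n$.

The third part adds the intercept and enforces Assumption 1.

**Lemma 11 (Enforcing regularity).** Fix integers $d\ge1$, $C\ge2$ and a rational $\eta\in(0,1/10]$. From an instance with $n\le ds$ one can compute in polynomial time a rational $\zeta>0$ and an instance $(A',\lambda',s')$ of size $m'\times n'$, in SVM form and satisfying Assumption 1, such that

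$$
\frac{f^\flat}{1+3\eta}\le\frac{(f')^*}{\zeta^2}\le(1+3\eta)f^*,
$$

$$
\sqrt{2\lambda'}L_{s'}(A')\le\sqrt{2\lambda}L_s(A)+\eta,\qquad\sqrt{2\lambda'}\|A'\|\le\sqrt{2\lambda}\|A\|+\eta .
$$

Either one of the following can be arranged:

* (a) $s'=Cm'$;
* (b) $s'\ge(m')^2$, and $\sqrt{2\lambda'}\gamma'$ is at least a positive constant depending on $d$ and $\eta$. If $s=n$, one may also take $s'=n'$.

**Remark 1.** The proof of Lemma 4 is tight exactly at the two margins $1$ and $1-1/b$. In the YES case, the labeling produces only these margins. In the NO case, a sparse vector can do little more than scale the mean margins $u_j$, as in Step 3 of Algorithm 1. This is why the two bounds meet.

## 5 The Role of the Sparsity Level

When $s=n$, a solution may include a dense random vector. This halves the threshold asymptotically.

**Theorem 12 (The cardinality constraint costs a factor of two).** Fix $\ell\ge8$, and consider instances with $\sqrt{2\lambda}\|A\|\le\ell$.

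1. If $s=n$, a semidefinite program estimates $f^*$ within $\ell/4+O(\ell^{2/3})$ in polynomial time. Randomized rounding finds a point with this ratio in expectation.
2. If $s=n$, approximation within $\ell/4$ is NP-hard.
3. On the class $s\ge m^2$, approximation within $\ell/2$ is NP-hard, and the ratio $\ell/2+O(\sqrt\ell)$ is achievable in polynomial time.

Both lower bounds hold for instances in SVM form that satisfy Assumption 1.

**Remark 2.** All three parts use the full spectral norm. The factor of two therefore does not come from the difference between $\|A\|$ and $L_s(A)$.

At the other extreme, Theorem 5 needs some lower bound on $s/m$.

**Proposition 13 (Small feature budgets).** There is an absolute constant $c>0$ such that, for all sufficiently large $\ell$, approximation within $c\ell^2$ is NP-hard on $\ell$-bounded instances in SVM form with $s=m/3$.

For arbitrary $s$, the ratio $\ell^2$ of the point $w=0$ is thus optimal up to a constant, unless $\mathrm P=\mathrm{NP}$.

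## 6 Conclusion

Under the rank assumption of [24], local optimality for SSVM-HM can be supplemented by a global guarantee with ratio $\ell/2+O(\sqrt\ell)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the leading term. For $s\ge m^2$ the threshold is exactly (2), and it is governed by a hinge-loss relaxation.

For a fixed integer ratio $s/m=C\ge2$, we have only placed the threshold between $R(\ell)$ and $R_{C/(C-1)}(\ell)$. Its exact value remains open, as does the best constant in Proposition 13.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** The inequality in part 1 holds because $t_j\le1$. For equality, let $t$ be the indicator of the support. Cauchy–Schwarz gives $\|w\|_1\le\sqrt s\|w\|_{(s)}$, and Hölder's inequality between $p=1$ and $p=2$ gives part 2. For a unit vector $z$ and an optimal $t$ in (4),

$$
z^\top Aw\le\|w\|_{(s)}\Big(\sum_jt_j(z^\top A_{:j})^2\Big)^{1/2}\le\|w\|_{(s)}L_s(A).\qquad\blacksquare
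$$

**Proof of Lemma 2.** If $w\in\mathbb S$, return $w$. Otherwise put $k=s-m+1$ and find, by sorting, $\tau>0$ with $\sum_j\min\{1,|w_j|/\tau\}=k$. Let $I=\{j:|w_j|\ge\tau\}$. Compute an optimal vertex of the linear program

$$
\min\sum_{j\notin I}x_j\quad\text{s.t.}\quad\sum_{j\notin I}\tau x_j\operatorname{sign}(w_j)A_{:j}=\sum_{j\notin I}w_jA_{:j},\quad 0\le x_j\le1 .
$$

The point $x_j=|w_j|/\tau$ is feasible, so the optimal value is at most $k-|I|$. Set $\widehat w_j=w_j$ on $I$, and $\widehat w_j=\tau x_j\operatorname{sign}(w_j)$ elsewhere. Then $A\widehat w=Aw$ and

$$
\|\widehat w\|^2\le\|w_I\|^2+\tau^2(k-|I|). \tag{7}
$$

A vertex has at most $m$ fractional entries. If it has none, then $\|\widehat w\|_0\le k$. Otherwise at most $k-|I|-1$ of its entries equal $1$, so $\|\widehat w\|_0\le k-1+m=s$.

Let $t$ be optimal in (4), and put $t'=t/\theta$, so that $\sum_j t_j'\le k$. The quantity $w_j^2/t_j'+\tau^2t_j'$ is at least $w_j^2+\tau^2$ for $j\in I$, and at least $2\tau|w_j|$ for $j\notin I$. Summing gives

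$$
\theta\|w\|_{(s)}^2+\tau^2k\ge\|w_I\|^2+\tau^2|I|+2\tau^2(k-|I|).
$$

Hence the right side of (7) is at most $\theta\|w\|_{(s)}^2$. $\blacksquare$

**Proof of Lemma 3.** For $\theta=1$ and $u_0=H/(P+H)$, differentiation gives

$$
\tfrac12\varphi_1'(b)=b-b\ell^2u_0^2+(1-2b)(1-u_0)^2. \tag{8}
$$

We have $\varphi_1(0)=0$ and $\varphi_1'(1/\ell)=2/\ell-2\ell<0$, so the maximum is interior. Continuity in $\ell$ follows on writing $b=x/\ell$ with $x\in[0,1]$.

Next, $\varphi_1(b)\le b^2+H=2b-b^2<\min\{1,2/\ell\}$, and $\varphi_1/\theta\le\varphi_\theta\le\varphi_1$. Finally, for $\theta\le2$ and $b=(1-\ell^{-1/2})/\ell$, we get $R_\theta\le1/P+1/H=\ell/2+O(\sqrt\ell)$ as $\ell\to\infty$. $\blacksquare$

**Proof of Lemma 4.** For every real $v$,

$$
b^2v^2+\mathbf 1_{\{v<1\}}\ge b^2+2b(1-b)(1-v)_+.
$$

This is clear for $v\ge1$. For $v<1$, the difference of the two sides is $(bv+1-b)^2$. By (3),

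$$
\tfrac12\|w\|^2\ge\tfrac12(1-b^2\ell^2)\|w\|^2+\lambda b^2\|Aw\|^2.
$$

Apply the first inequality to each $v=-A_{i:}w$, and use Lemma 1(1). $\blacksquare$

**Proof of Theorem 5.** Put $u_0=H/(P+H)$ and $g=PH/(P+H)$, so that $g=Pu_0=H(1-u_0)$. Let $u$ be uniform on $[u_0,1]$. Then $\mathbb Eu^{-2}=1/u_0$. Sample $i$ violates its margin at $\widehat w/u$ exactly when $v_i<u$, which has probability at most $(1-v_i)_+/(1-u_0)$. By Lemma 2,

$$
b^2f(0)+g\,\mathbb Ef(\widehat w/u)\le\lambda b^2m+\frac{P\theta}2\|\bar w\|_{(s)}^2+\lambda H\sum_i(1-v_i)_+=F_b(\bar w).
$$

Step 3 minimizes $f$ on the ray $\{t\widehat w:t\ge0\}$. Its output therefore satisfies $\varphi_\theta(b)f(w)\le F_b(\bar w)$. By Lemma 4, $F_b(\bar w)\le(1+\varepsilon/3)f^*$. The ratio follows from $(1+\varepsilon/3)^2\le1+\varepsilon$.

A grid of constant size suffices to choose $b$, because $\max\varphi_\theta\ge\ell^{-2}$ and $\varphi_\theta$ is Lipschitz uniformly in $\theta$. Moreover, $F_b\ge\lambda b^2m$, and its minimizers satisfy $\|w\|^2\le2\lambda m/(1-b^2\ell^2)$. The ellipsoid method thus reaches the required relative accuracy in polynomial time. $\blacksquare$

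**Proof of Corollary 6.** We use the following facts from [24, Section 4]. The augmented Lagrangian on $\mathbb S$ is

$$
\mathcal L_\rho(w,\xi,z)=\tfrac12\|w\|^2+\lambda J(\xi)+z^\top(Aw+\mathbf1-\xi)+\tfrac\rho2\|Aw+\mathbf1-\xi\|^2.
$$

With proximal weight $\mu$, tolerance $c_1$ and $c_4=(2c_1+\mu)/\gamma$, the parameter rule implies $\rho\ge8c_4^2/\mu$. By [24, Proposition 5], the sequence

$$
\mathcal M_k=\mathcal L_\rho(w^k,\xi^k,z^k)+\frac{2c_4^2}{\rho}\|w^k-w^{k-1}\|^2,\qquad k\ge1,
$$

is nonincreasing. By [24, Theorem 6], the iterates and multipliers converge, and the limit is a feasible strict local minimizer. Lower semicontinuity gives $f(w^\infty)\le\mathcal M_1$.

Put $\Delta=\|w^1-w^0\|$. The stopping criteria [24, (15)] give, for some set $T$ of size $s$,

$$
\mathcal L_\rho(w^1,\xi^1,0)+\tfrac\mu2\Delta^2\le f(w^0),\qquad\big\|[w^1+\mu(w^1-w^0)+A^\top z^1]_T\big\|\le c_1\Delta .
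$$

Hence $\|w^1\|^2\le2f(w^0)$ and $\|z^1\|\le\|w^1\|/\gamma+c_4\Delta$. Since $z^1=\rho(Aw^1+\mathbf1-\xi^1)$,

$$
\mathcal M_1=\mathcal L_\rho(w^1,\xi^1,0)+\frac{\|z^1\|^2+2c_4^2\Delta^2}{\rho}\le\Big(1+\frac4{\rho\gamma^2}\Big)f(w^0)+\Big(\frac{4c_4^2}\rho-\frac\mu2\Big)\Delta^2 .
$$

The last term is nonpositive, and Theorem 5 completes the proof. $\blacksquare$

## Appendix B. Proof of Proposition 9

Put $q=3/2$. The argument has four steps.

* We define an operator $\Lambda$ that measures disagreement between clauses.
* In the NO case, we bound this disagreement from below on arrays with at most one nonzero entry per block.
* Other arrays lose norm in passing from $|\cdot|_q$ to $[\cdot]_q$. Together these facts give a constant gap for $I-\tau\Lambda$.
* Tensor powers amplify the gap and preserve $0\preceq Q\preceq I$.

**Step 1: the operator.** Let $V_0$ be the set of clauses. Index the seven satisfying assignments of each clause by $a\in[7]$. For $i\in\{1,2,3\}$, let $\sigma(v,i,a)\in\{\pm1\}$ be the value that $a$ gives to the $i$th variable of clause $v$. Put one common dummy variable in position $0$ of every clause, with $\sigma(v,0,a)=1$.

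Give $V_0\times\{0,1,2,3\}$ the uniform probability measure. Let $\Pi$ be conditional expectation given the variable in position $(v,i)$. Define

$$
(Uw)(v,i):=\sum_a\sigma(v,i,a)w_{v,a},\qquad\Lambda:=U^*(I-\Pi)U .
$$

For $p\ge1$ we have $\|Uw\|_{L_p}\le\sqrt7[w]_p$ and $[U^*F]_p\le\sqrt7\|F\|_{L_p}$. The map $\Pi$ is a contraction on $L_p$ and an orthogonal projection on $L_2$. Therefore

$$
0\preceq\Lambda\preceq7I,\qquad[\Lambda w]_q\le14[w]_q. \tag{9}
$$

In the YES case, a satisfying assignment gives a labeling $w$ for which $Uw$ depends only on the variable. Thus $\Lambda w=0$.

**Step 2: arrays with one entry per block.** In this step and the next, assume the NO case. Let $\Psi(x)=x/\|x\|^{1/2}$, with $\Psi(0)=0$. We apply $\Psi$ to scalars, and blockwise to arrays. We claim that

$$
\langle\Psi(w),\Lambda w\rangle\ge c_0[w]_q^q,\qquad c_0:=\varepsilon_0/72, \tag{10}
$$

whenever every block has the form $w_v=x_ve_{a_v}$ with $x_v\in\mathbb R$.

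Normalize so that $[w]_q=1$. Put $F=Uw$ and $G=\operatorname{sign}(F)|F|^{3/4}$. Because each block has one entry, $U\Psi(w)=\Psi(F)$. Let $(F,G)$ and $(F',G')$ be the values at two positions that are conditionally independent given their common variable. Cauchy–Schwarz applied to $\int_{F'}^{F}\frac34|x|^{-1/4}dx$ gives the Stroock–Varopoulos inequality

$$
(G-G')^2\le\tfrac98(\Psi(F)-\Psi(F'))(F-F').
$$

Taking expectations and dividing by two, we get

$$
\langle\Psi(w),\Lambda w\rangle=\mathbb E\,\Psi(F)(F-\Pi F)\ge\tfrac89\|G-\Pi G\|_{L_2}^2 .
$$

Write $G(v,i)=h_vS(v,i)$, where $S(v,i)=\sigma(v,i,a_v)$ and $\mathbb Eh_v^2=1$. Let $\omega$ be the standard deviation of $h_v$. The dummy position alone gives

$$
\|G-\Pi G\|_{L_2}\ge\omega/2.
$$

Assign to each variable the sign of $\Pi S$, breaking ties arbitrarily. A clause $v$ violated by this assignment disagrees with $a_v$ in some position, and there $|S-\Pi S|\ge1$. Hence $\|S-\Pi S\|_{L_2}\ge\sqrt{\varepsilon_0}/2$. Since $\|G-(\mathbb Eh)S\|_{L_2}=\omega$ and $|\mathbb Eh|\ge1-\omega$,

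$$
\|G-\Pi G\|_{L_2}\ge(1-\omega)\frac{\sqrt{\varepsilon_0}}2-\omega\ge\frac{\sqrt{\varepsilon_0}}2-\frac{3\omega}2.
$$

Adding three times the previous bound gives $\|G-\Pi G\|_{L_2}\ge\sqrt{\varepsilon_0}/8$. This proves (10).

**Step 3: a gap for all arrays.** If $\|x\|\ge\|y\|$ and $x\ne0$, then

$$
\|\Psi(x)-\Psi(y)\|\le\frac{\|x-y\|}{\|x\|^{1/2}}+\|x\|^{1/2}-\|y\|^{1/2}\le3\|x-y\|^{1/2}. \tag{11}
$$

The gradient of $\|x\|^q$ is $\frac32\Psi(x)$. Integrating (11) gives, for all $x$ and $y$,

$$
\|x+y\|^q\le\|x\|^q+\tfrac32\Psi(x)^\top y+3\|y\|^q. \tag{12}
$$

For $x\in\mathbb R^7$, let $x^\circ$ retain one entry of largest absolute value and set the others to zero. Then $\|x-x^\circ\|^2\le\frac67\|x\|^2$, so

$$
\|x\|^q\le\|x^\circ\|^q+(6/7)^{1/4}\|x-x^\circ\|^q\le\|x\|_q^q-\tfrac1{28}\|x-x^\circ\|^q .
$$

Now let $|w|_q=1$, define $w^\circ$ blockwise, and put $r=[w-w^\circ]_q\le1$. We obtain

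$$
[w]_q^q\le1-r^q/28,\qquad[w^\circ]_q^q=1-|w-w^\circ|_q^q\ge1-6^{1/4}r^q\ge1-2\sqrt r .
$$

By (11), $[\Psi(w)-\Psi(w^\circ)]_3\le3\sqrt r$. Also $[\Psi(w^\circ)]_3\le1$. Hölder's inequality, (9) and (10) give

$$
\langle\Psi(w),\Lambda w\rangle\ge\langle\Psi(w^\circ),\Lambda w^\circ\rangle-42\sqrt r-14r\ge c_0-58\sqrt r .
$$

Apply (12) in each block:

$$
[w-\tau\Lambda w]_q^q\le1-\tfrac32c_0\tau+\Big(87\tau\sqrt r-\frac{r^{3/2}}{28}\Big)+3(14\tau)^{3/2}.
$$

The maximum over $r\ge0$ of the term in large parentheses is an absolute constant times $\tau^{3/2}$. We can therefore fix a rational $\tau\in(0,1/7]$ and a constant $\beta\in(0,1)$, depending only on $\varepsilon_0$, such that $Q_0:=I-\tau\Lambda$ satisfies

$$
[Q_0w]_q\le\beta|w|_q\qquad\text{for all }w. \tag{13}
$$

**Step 4: amplification.** Choose $k$ with $\beta^k\le\delta$. Set $Q=Q_0^{\otimes k}$, $V=V_0^k$ and $d=7^k$. By (9), $0\preceq Q\preceq I$ for every formula. In the YES case, $Q$ fixes the tensor power of the labeling from Step 1, which is again a labeling.

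Consider the NO case. Let $g_1,\dots,g_7$ be independent centered Gaussians with $\|g_a\|_{L_q}=1$, and put $\mathcal Gx=\sum_ax_ag_a$. Then $\|\mathcal Gx\|_{L_q}=\|x\|$. By (13), applying $Q_0$ and then $\mathcal G$ in each block is an operator of norm at most $\beta$ between two scalar $L_q$ spaces. Apply it to one tensor factor at a time. Fubini's theorem gives

$$
\mathbb E_v\|\mathcal G^{\otimes k}(Qw)_v\|_{L_q}^q\le\beta^{kq}|w|_q^q .
$$

It remains to show that $\|\mathcal G^{\otimes k}x\|_{L_q}\ge\|x\|$. If $(F_1,\dots,F_7)$ is independent of $(g_1,\dots,g_7)$, then

$$
\Big\|\sum_ag_aF_a\Big\|_{L_q}=\Big\|\Big(\sum_aF_a^2\Big)^{1/2}\Big\|_{L_q}\ge\Big(\sum_a\|F_a\|_{L_q}^2\Big)^{1/2},
$$

by the reverse Minkowski inequality with exponent $q/2\le1$. Induction on $k$ proves the claim. $\blacksquare$

## Appendix C. Proofs of Proposition 10 and Lemma 11

**Proof of Proposition 10.** Take $Q$ from Proposition 9, with $\delta$ to be chosen. Put $s=|V|$, $n=ds$, $\bar\nu=\sum_j\nu_j$ and $c(w)=\mathbb E_v\sum_aw_{v,a}$. Draw a random sample as follows.

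1. Choose $j$ with probability $\nu_j/\bar\nu$, and independently choose $v$ uniformly in $V$.
2. Given $j$, draw independent $X_1,\dots,X_d$, each equal to $1-1/b$ with probability $b(1-u_j)$ and to $1$ otherwise.
3. Define the margin of the sample as the linear form

$$
Z(w):=u_j\,c(w)+\sum_a(X_a-u_j)(Qw)_{v,a}.
$$

The law of $(j,X)$ is rational and does not depend on the formula. It is thus uniform on a multiset of constant size. Listing all outcomes gives a matrix $A$ with $m=O(s)$ rows, where $-A_{i:}w$ is the corresponding value of $Z(w)$. Set $\lambda=s\bar\nu/(2m)$. Then

$$
\lambda J(Aw+\mathbf1)=\tfrac s2\,\bar\nu\Pr(Z(w)<1),\qquad2\lambda\|Aw\|^2=s\bar\nu\,\mathbb EZ(w)^2. \tag{14}
$$

*The norm bound.* Given $j$, each $X_a$ has mean $u_j$ and second moment $K_j:=1+(1-u_j)(1-2b)/b$. Put $t=\|w\|_{(s)}/\sqrt s$. Lemma 1(2) gives $|w|_p\le t$ for $1\le p\le2$. In particular, $|c(w)|\le t$ and $|Qw|_2\le t$. Hence

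$$
\mathbb E[Z(w)^2\mid j]=u_j^2c(w)^2+(K_j-u_j^2)|Qw|_2^2\le K_jt^2. \tag{15}
$$

By (14), $2\lambda\|Aw\|^2\le K\|w\|_{(s)}^2$. Thus $2\lambda L_s(A)^2\le K$.

*The YES case.* Let $w$ be a labeling fixed by $Q$, with $w_v=e_{a_v}$. Then $w\in\mathbb S$, $\|w\|^2=s$, $c(w)=1$ and $Z(w)=X_{a_v}$. By (14), $f(w)=\frac s2Y$.

*The NO case.* We must show that $t^2+\bar\nu\Pr(Z<1)\ge N-\eta$ for every $w$. Since $N\le\bar\nu$, we may assume $t^2\le\bar\nu$. Given $j$, the variance of $X_a$ is at most $b^{-2}$. Therefore

$$
\mathbb E\big[\,|Z-u_jc(w)|\ \big|\ j\big]\le[Qw]_1/b\le[Qw]_{3/2}/b\le\delta\sqrt{\bar\nu}/b .
$$

Let $\chi\in(0,1)$. If $tu_j<1-\chi$, Markov's inequality gives $\Pr(Z\ge1\mid j)\le\delta\sqrt{\bar\nu}/(b\chi)$. Using the definition of $N$ at $t/(1-\chi)$, we obtain

$$
t^2+\bar\nu\Pr(Z<1)\ge t^2+\sum_{j:\,tu_j<1-\chi}\nu_j-\frac{\delta\bar\nu^{3/2}}{b\chi}\ge(1-\chi)^2N-\frac{\delta\bar\nu^{3/2}}{b\chi}.
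$$

Choosing first $\chi$ and then $\delta$ small proves part 1.

*A single pair $(\nu,0)$.* The term with $c(w)$ now vanishes in (15), so $2\lambda\|A\|^2\le K$. In the NO case, take any $w\in\mathbb R^n$. We may assume $|w|_2^2\le\nu$, since otherwise $f(w)\ge s\nu/2$.

Put $y=Qw$. Choose an array $e$ whose blocks are signed basis vectors with $e_v^\top y_v=\|y_v\|_\infty$. Since $Q^2\preceq Q$,

$$
|Qe|_2^2\le\langle e,Qe\rangle\le[Qe]_1\le\delta,\qquad\text{and hence}\qquad\mathbb E_v\|y_v\|_\infty=\langle w,Qe\rangle\le\sqrt{\nu\delta}.
$$

Given $v$, the sum $Z=\sum_aX_ay_{v,a}$ is centered. Call its variance $\sigma_v^2$. If $\sigma_v\le1/2$, Chebyshev's inequality gives $\Pr(Z<1\mid v)\ge3/4$. If $\sigma_v>1/2$, the Berry–Esseen theorem and $|X_a|\le1/b$ give

$$
\Pr(Z\le0\mid v)\ge\tfrac12-2\|y_v\|_\infty/b.
$$

Thus $\Pr(Z<1)\ge\frac12-2\sqrt{\nu\delta}/b$. For small $\delta$, part 2 follows from (14). $\blacksquare$

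**Proof of Lemma 11.** We duplicate the columns and then add a small perturbation.

*Small perturbations.* Let $f_1,f_2$ be the objectives for matrices $A_1,A_2$ with the same $\lambda$ and the same sparsity level. We claim that

$$
2\lambda\|A_1-A_2\|^2\le\eta^4\quad\Longrightarrow\quad f_2^*\le(1+3\eta)f_1^*. \tag{16}
$$

At most $\eta^2\|w\|^2/(2\lambda)$ entries of $(A_1-A_2)w$ exceed $\eta$ in absolute value. Any other sample that meets its margin for $(A_1,w)$ also meets it for $(A_2,w/(1-\eta))$. Hence

$$
f_2\big(w/(1-\eta)\big)\le\big((1-\eta)^{-2}+\eta^2\big)f_1(w)\le(1+3\eta)f_1(w).
$$

*Duplication.* Let $M$ be a perfect square. Form $A^\circ$ from $M$ copies of $A/\sqrt M$, placed side by side, and one final zero column. Put $s'=sM$ and $n'=nM+1$.

Given an $s'$-sparse vector $x$, put $w_j=\sum_kx_{j,k}/\sqrt M$, where $k$ indexes the copies. Then $A^\circ x=Aw$. In (4), let $t_j$ be the fraction of the copies of column $j$ that $x$ uses. Cauchy–Schwarz gives $\|w\|_{(s)}\le\|x\|$. Conversely, any $w\in\mathbb S$ lifts to $x_{j,k}=w_j/\sqrt M$.

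The optimal value for $(A^\circ,\lambda,s')$ therefore lies in $[f^\flat,f^*]$. Lemma 1(3) gives $L_{s'}(A^\circ)\le L_s(A)$, and clearly $\|A^\circ\|=\|A\|$. If $s=n$, these statements also hold with $s'=n'$.

Fix any label vector $y$. Below we choose an integer matrix $G$ with last column $-y$, and a rational $\zeta>0$ with $2\lambda\zeta^2\|G\|^2\le\eta^4$. Set

$$
A'=A^\circ/\zeta+G,\qquad\lambda'=\lambda\zeta^2 .
$$

This instance is in SVM form. Its objective at $\zeta x$ is $\zeta^2$ times the objective for $(A^\circ+\zeta G,\lambda)$ at $x$. The displayed inequalities of the lemma follow from the triangle inequality and from (16), used in both directions. It remains to obtain Assumption 1.

*Option (a).* Take $M=(Cm)^2$. Before duplicating columns, repeat each row $sCm$ times and divide $\lambda$ by $sCm$. This changes neither $f$ nor $\sqrt{2\lambda}\|Aw\|$, and it gives $s'=Cm'$.

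Choose a prime $p\in(n',2n']$, and put $G_{ij}=-y_i\big((n'+1-j)^{i-1}\bmod p\big)$. Let $1/\zeta$ be a sufficiently large multiple of $p$ times a common denominator of $A^\circ$. Then $A'\equiv G\pmod p$. Up to sign, every $m'\times m'$ minor of $A'$ is a nonzero Vandermonde determinant modulo $p$. Since $\lfloor s'/2\rfloor\ge m'$, Assumption 1 holds.

*Option (b).* One can construct in polynomial time a multiset $\Omega\subset\{\pm1\}^m$ on which the coordinates are unbiased and four-wise independent [1]. By repetition, assume $|\Omega|\ge\max\{m,2\}$. Put $B=(28d)^2$ and $M=|\Omega|^B$. Then $M$ is a perfect square of polynomial size, and $M\ge\max\{m^2,30\}$.

Let $g_1,\dots,g_M$ be the sums of all ordered $B$-tuples from $\Omega$, and let column $(j,k)$ of $G$ be $g_k$. Since $\sum_kg_kg_k^\top=MBI$, we have $\|G\|^2\le nMB+m\le2nMB$. Choose $\zeta$ with

$$
\eta^4/2\le4\lambda\zeta^2nMB\le\eta^4.
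$$

Fix a unit vector $z$. For uniform $k$, the variable $z^\top g_k$ is a sum of $B$ independent centered variables with variance $1$ and fourth moment at most $3$. By the Berry–Esseen theorem, it lies in any given interval of length $2$ with probability at most $7/\sqrt B=1/(4d)$.

Consequently, among the first $nM$ columns $a$ of $A'$, at most $nM/(4d)\le sM/4$ satisfy $|z^\top a|\le1$. For every set $T$ of $\lfloor s'/2\rfloor$ columns,

$$
\|(A'_{:T})^\top z\|^2\ge\frac{sM-1}2-1-\frac{sM}4\ge\frac{sM}5 .
$$

Assumption 1 thus holds with $(\gamma')^2=sM/5$, and $2\lambda'(\gamma')^2\ge\eta^4/(20Bd)$. $\blacksquare$

## Appendix D. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** We first find an optimal profile, allowing a finite measure $\nu$ on $[0,1]$ in place of the pairs $(\nu_j,u_j)$.

Take $\theta=1$, let $b$ maximize $\varphi_1$, and put $u_0=H/(P+H)$. By Lemma 3, $u_0\in(0,1)$ and the expression (8) vanishes. Since $PH/(P+H)=Pu_0^2+H(1-u_0)^2$,

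$$
\frac1{R(\ell)}=\varphi_1(b)=u_0^2+b(1-u_0)^2+\frac b2\varphi_1'(b)=u_0^2+b(1-u_0)^2. \tag{17}
$$

Let $\nu$ have density $2/u^3$ on $[u_0,1]$, together with an atom of mass $1$ at $u=1$. Then

$$
\int d\nu=\frac1{u_0^2},\qquad\int(1-u)\,d\nu=\frac{(1-u_0)^2}{u_0^2}.
$$

Replace the sums in (6) by integrals. Equations (17) and (8) give

$$
Y=\frac1{u_0^2R(\ell)},\qquad K=\frac{b+(1-2b)(1-u_0)^2}{b\,u_0^2}=\ell^2 .
$$

To compute $N$, consider $t^2+\nu\{u:tu<1\}$.

* For $t<1$, all the mass is counted, so the value is at least $u_0^{-2}$.
* For $1\le t\le1/u_0$, the value is $t^2+(u_0^{-2}-t^2)=u_0^{-2}$.
* For $t>1/u_0$, the value exceeds $u_0^{-2}$.

Hence $N=u_0^{-2}$ and $N/Y=R(\ell)$.

By continuity, there is $\ell'\in(1,\ell)$ with $R(\ell')>\varrho$. Carry out the construction for $\ell'$. Move the mass down to a fine rational grid, and increase the resulting masses slightly to rational values. Neither operation decreases $N$. Replace $b$ by a nearby rational. The changes in $Y$ and $K$ can be made arbitrarily small. We obtain a profile with

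$$
K<\ell^2\qquad\text{and}\qquad N>\varrho Y.
$$

Choose a rational $\eta\in(0,1/10]$ with $\sqrt K+\eta\le\ell$ and $N-\eta>(1+3\eta)^2\varrho Y$. Apply Proposition 10 and then Lemma 11. The resulting instance is $\ell$-bounded, is in SVM form and satisfies Assumption 1. Put $a=\zeta^2(1+3\eta)sY/2$. The optimal value is at most $a$ in the YES case and exceeds $\varrho a$ in the NO case.

The two options of Lemma 11 give (a) and (b). For (b), split the columns of $A$ into $d$ groups of size $s$ to get $\|A\|^2\le dL_s(A)^2$. Then $\sqrt{2\lambda'}\|A'\|\le\sqrt d\,\ell+\eta$, so $\|A'\|/\gamma'$ is bounded by a constant. $\blacksquare$

**Proof of Corollary 8.** The lower bounds follow from Theorem 7 and Lemma 3. The upper bound under Assumption 1 is in Theorem 5.

If $s\ge m^2$, then $\theta\to1$ uniformly as $s\to\infty$. By Theorem 5 and Lemma 3, for each $\varepsilon>0$ there is $s_0$ such that the ratio $R(\ell)+\varepsilon$ is achievable when $s\ge s_0$. When $s<s_0$, both $s$ and $m$ are bounded. We then solve (1) exactly, using one convex quadratic program for each support and each set of samples required to meet the margin. $\blacksquare$

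## Appendix E. Proofs for Section 5

The rounding analysis uses one Gaussian inequality.

**Lemma 14.** Let $\alpha=\sqrt{\pi/2}$. For all $x\in\mathbb R$ and $y>0$,

$$
\Phi\Big(\alpha\,\frac{x-1}{y}\Big)\le\frac14\Big(\frac{x_+^2}{y^2}+y^2\Big).
$$

**Proof.** The left side increases with $x$, so assume $x\ge0$. Put $z=(1-x)/y$ and $T=x^2/y^2+y^2$. First,

$$
\sqrt{2T}\ge x/y+y=1/y+y-z\ge2-z.
$$

Second, for $z\ge0$,

$$
1=x+zy\le T/2+z\sqrt T\le T/2+(z^2T+1)/2,
$$

so $T\ge1/(1+z^2)$. It therefore suffices to prove

$$
\Phi(-\alpha z)\le\frac{(2-z)^2}8\quad(z\le1),\qquad\Phi(-\alpha z)\le\frac1{4(1+z^2)}\quad(z\ge1).
$$

Let $D(z)=(2-z)^2/8-\Phi(-\alpha z)$. Then $D(0)=0$ and $2D'(z)=e^{-\pi z^2/4}-(1-z/2)$. This derivative is negative for $z<0$, so $D\ge0$ there.

On $[0,1]$, the derivative has the sign of $-\pi z^2/4-\log(1-z/2)$, which is concave and vanishes at $0$. It can thus change sign only from positive to negative, and $D$ is smallest at an endpoint. Since $\Phi(-\alpha)<\Phi(-1.25)<0.11$, we have $D(1)>0$. This proves the first bound, and the second at $z=1$.

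For $z\ge1$, the estimate $\Phi(-\alpha z)\le\Phi'(\alpha z)/(\alpha z)$ shows that the derivative of $(1+z^2)\Phi(-\alpha z)$ is at most $(2/\alpha-2\alpha)\Phi'(\alpha z)<0$. The second bound follows. $\blacksquare$

**Proof of Theorem 12(1).** We use the following slight weakening of the relaxation in [9]:

$$
\begin{aligned}
\min_{w,W,p}\quad&\tfrac12\operatorname{tr}W+\lambda\sum_ip_i\\
\text{s.t.}\quad& W\succeq ww^\top,\quad p\ge0,\quad p_i\big(1+2A_{i:}w+A_{i:}WA_{i:}^\top\big)\ge(1+A_{i:}w)_+^2\quad(i\in[m]).
\end{aligned}
$$

This is a semidefinite program. Taking $W=ww^\top$ and letting $p$ indicate the violations shows that its value is at most $f^*$. It has explicit interior points and bounded sublevel sets, and $f^*\ge\lambda m/\ell^2$. We can thus find in polynomial time a feasible point of value $S\le(1+1/\ell)f^*$.

Put $\Sigma=W-ww^\top$, $\xi_i=1+A_{i:}w$ and $\sigma_i^2=A_{i:}\Sigma A_{i:}^\top$. The last constraint reads $p_i(\xi_i^2+\sigma_i^2)\ge(\xi_i)_+^2$. Draw $g\sim\mathcal N(0,\Sigma)$, and set

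$$
\widetilde w=\frac{w+\chi g}{\epsilon},\qquad\epsilon=\ell^{-1/3},\qquad\chi=\sqrt{\frac{2(1-\epsilon)}{\pi\ell}}\le1 .
$$

Then $\mathbb E\|\widetilde w\|^2\le\epsilon^{-2}\operatorname{tr}W$. We claim that

$$
\Pr(A_{i:}\widetilde w+1>0)\le\Gamma\Big(p_i+\frac{\sigma_i^2}{\ell^2}\Big),\qquad\Gamma:=\frac{\ell}{4(1-\epsilon)(1-4/\ell)}. \tag{18}
$$

If $p_i\ge4/\ell$, the right side is at least $1$. Suppose $p_i<4/\ell$. If $\sigma_i=0$, the constraint forces $\xi_i\le0$, and the probability is zero.

Otherwise the probability equals $\Phi\big((\xi_i-1+\epsilon)/(\chi\sigma_i)\big)$. Apply Lemma 14 with $x=\xi_i/(1-\epsilon)$ and $y=\sigma_i/\sqrt{(1-\epsilon)\ell}$. This bounds the probability by

$$
\frac{\ell}{4(1-\epsilon)}\Big(\frac{(\xi_i)_+^2}{\sigma_i^2}+\frac{\sigma_i^2}{\ell^2}\Big).
$$

The constraint gives $(\xi_i)_+^2/\sigma_i^2\le p_i/(1-4/\ell)$, which proves (18).

Finally, $\lambda\sum_i\sigma_i^2/\ell^2\le\lambda\|A\|^2\operatorname{tr}\Sigma/\ell^2\le\frac12\operatorname{tr}W$. Summing (18) yields

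$$
f^*\le\mathbb Ef(\widetilde w)\le(\Gamma+\epsilon^{-2})S=\big(\ell/4+O(\ell^{2/3})\big)S .
$$

This proves both assertions. Replacing $\widetilde w$ by $2\widetilde w$ changes only the $O(\ell^{2/3})$ term and leaves slack for finite-precision sampling. $\blacksquare$

**Proof of Theorem 12(2) and (3).** Choose a rational $\nu\in(\ell,\ell+1/2]$. Take the profile with $b=1/\nu$ and the single pair $(\nu,0)$. Then

$$
Y=2,\qquad N=\nu,\qquad K=\nu(\nu-1)<\ell^2.
$$

Proposition 10 gives $2\lambda\|A\|^2\le K$, and optimal value at most $s$ in the YES case. In the NO case, the unconstrained optimal value is at least $\frac s2(\nu/2-\eta)$, and $f^\flat\ge\frac s2(\nu-\eta)$.

Apply Lemma 11(b) to $(A,\lambda,n)$ for part 2, and to $(A,\lambda,s)$ for part 3. For small $\eta$, the new instances satisfy $\sqrt{2\lambda'}\|A'\|\le\ell$. As $\eta\to0$, the gaps tend to $\nu/4>\ell/4$ and $\nu/2>\ell/2$, respectively. The upper bound in part 3 follows from the algorithm in the proof of Corollary 8 and from Lemma 3. $\blacksquare$

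**Proof of Proposition 13.** Petrank [17] proves that the following is NP-hard for some constants $B$ and $\varepsilon_1>0$. The input is a three-dimensional matching instance on $3s$ elements, each lying in at most $B$ triples. One must distinguish the case of a perfect matching from the case that every matching has at most $(1-\varepsilon_1)s$ triples. We may assume that there are at least $s$ triples.

Let $-A$ be the element–triple incidence matrix. Then $m=3s$ and $\|A\|^2\le3B$. Choose a rational $\lambda\in[\ell^2/(48B),\ell^2/(24B)]$, so that $\sqrt{2\lambda}\|A\|\le\ell/2$. A perfect matching gives $f^*\le s/2$.

If $s$ triples leave $k$ elements uncovered, their total excess coverage is $k$. Deleting at most $k$ of them then leaves a matching. In the second case, every $w\in\mathbb S$ therefore has margin zero on at least $\varepsilon_1s$ samples, and $f^*\ge\lambda\varepsilon_1s$.

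To add the intercept, fix a label vector $y$ and compare $[A,0]$ with $[A,-\zeta y]$. For small rational $\zeta$, inequality (16) applies in both directions with $\eta=1/10$. Rescaling as in Lemma 11 gives an $\ell$-bounded instance in SVM form. Its gap is at least $2\lambda\varepsilon_1/1.3^2$, which exceeds $c\ell^2$ for $c=\varepsilon_1/(48B)$. $\blacksquare$
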